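# Sync rate of pulse-coupled oscillators to a global cue: exponential slowdown under smooth phase response functions and an order-optimal monotone design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast identical pulse-coupled oscillators synchronize to a global cue that reaches only some of them. Pulses are treated exactly, without averaging. Responses are of advance-delay type without overshoot, and initial phases lie within a quarter cycle of the cue. Let the depth $R$ be the largest hop distance to the set of nodes that hear the cue.

If the response has derivative $\kappa\in(0,1)$ at the firing point, the rate on every connected undirected network is $O((1-\kappa)^R)$. The constant depends only on $\kappa$, the maximal degree and the number of links leaving the cued nodes. The exponent is attained on a chain, where the averaged model predicts a rate of order $\kappa/R^2$.

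We then solve the worst-case design problem, up to absolute constants, for responses that are nondecreasing with slope at most $l$ near the firing point. Over networks of degree at most $\Delta$ and depth at most $R$, the best guaranteed rate is $\Theta\big(l\ln\Delta/(\Delta^2R)\big)$, provided that $\Delta\ge3$, $R\ge16\ln\Delta$, $l\le1/(10\Delta)$ and the gain of the cue is at least $l/R$. An explicit self-similar response attains this order. Every response in the class that is odd, or has one-sided derivatives at the firing point, has a worst-case rate exponentially small in $R$.

## I. Introduction

Pulse-coupled oscillators (PCOs) interact only through the timing of identical pulses. They were introduced as models of heart cells and fireflies [1]. They are also attractive for clock synchronization in wireless networks, because a node needs neither the identity of a sender nor a record of earlier messages [2]. The whole protocol is a phase response function, which prescribes how far a clock moves when a pulse arrives.

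At a fixed transmission power, the energy spent on synchronization is proportional to its duration. Wang, Núñez and Doyle [3] therefore proposed to choose the phase response function for speed. They considered a network in which some nodes hear a global cue. In the averaged phase model with odd responses, they bounded the rate from below by the smallest eigenvalue of a pinned Laplacian. This bound grows with the steepness of the responses, and they used it to tune a $\tanh$ family. The optimization was continued in [4]. Convergence without averaging was proved under various conditions in [5]–[7]. These works leave open whether the eigenvalue describes the actual pulse dynamics of a multi-hop network, and how large a rate can be guaranteed there by design.

This paper addresses both questions for advance-delay responses without overshoot and initial phases within a quarter cycle of the cue. This is the range of initial phases in which [3] allows nodes that do not hear the cue.

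The answer to the first question is negative. Of two neighbors, the earlier one fires first and so has slightly more influence. Averaging discards this second-order effect, but it compounds from hop to hop. On a long chain the true rate of a smooth response is exponentially small, and a steeper response is slower (Sec. III).

For the second question we replace oddness by the scaling law $Q(-Kx)=-KQ(x)$. On networks of bounded degree, the resulting response reduces the error by a constant factor in a time linear in the depth, whatever the number of nodes (Sec. IV). Under the restrictions listed in the abstract, its worst-case rate is optimal in the slope, the degree and the depth simultaneously (Sec. V).

Several earlier ideas are related. It is known that the linearization of a PCO network depends on the order of pulses [8], and that infinitesimal response functions can give wrong conclusions [9]. Exponentially slow relaxation has been found for continuously coupled oscillators on deep random networks [10] and on chains with a phase lag [11]. Here it occurs on a chain with an odd response and no lag. Our design borrows the idea of alternating "fast" and "slow" thresholds from gradient clock synchronization [12], [13]. Those algorithms compare offset estimates for all neighbors, whereas a PCO reacts to each anonymous pulse separately. Leader-following can also be accelerated by adding state variables [14], which we do not allow. The proofs below use no results from these papers.

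## II. Problem Formulation and Model Transformations

Consider $N$ nodes with phases $\theta_i$ and a global cue with phase $\theta_g$. An oscillator fires when its phase passes $0$ modulo $2\pi$. The nodes that hear the cue are called *pinned* and form the set $\mathcal P$. When a neighbor of node $i$ fires, or when the cue fires and $i\in\mathcal P$, the phase of node $i$ jumps according to

$$
\theta_i\mapsto\theta_i+lQ_l(-\theta_i)\qquad\text{or}\qquad \theta_i\mapsto\theta_i+gQ_g(-\theta_i), \tag{1}
$$

respectively. Simultaneous pulses are applied one after another, as in [7], in any order. The cue responds to nothing. We write $q=lQ_l$ and $q_g=gQ_g$.

Let $h_i$ be the hop distance from node $i$ to $\mathcal P$. The *depth* of the network is $R=\max_ih_i$.

**Assumption 1.** The graph is undirected and connected, its degrees are at most $\Delta$, where $\Delta\ge2$, the set $\mathcal P$ is nonempty, and $R\ge1$.

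**Assumption 2.** The functions $q$ and $q_g$ are $2\pi$-periodic and vanish at $0$. For some $\bar\kappa<1$, both $q(x)/x$ and $q_g(x)/x$ lie in $[0,\bar\kappa]$ for $0<|x|<\pi$.

**Remark 1.** Assumption 2 says that a pulse moves the receiver toward the sender, but not all the way. Neither continuity nor oddness is required.

Let $\xi_i=\theta_i-\theta_g$ be the deviation of node $i$, and let $\|\cdot\|$ be the maximum norm. We divide time into *rounds* of one period, each centered at a firing of the cue. The vector of deviations at the start of round $n$ is $\xi(n)$.

**Assumption 3.** All natural frequencies equal $1$, pulses arrive without delay, and $\|\xi(0)\|<\pi/2$.

Assumptions 1–3 hold throughout, except that Theorem 4 also permits small frequency errors and delays.

The *value* of a pulse is the deviation of its sender at the moment of firing. Pulses of the cue have value $0$.

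**Lemma 1.** The following hold in every round.

1. Each node fires exactly once. A neighbor's pulse of value $y$ changes $\xi_i$ to
$$F(\xi_i,y)=\xi_i+q(y-\xi_i). \tag{2}$$
The cue acts in the same way with $q_g$.
2. Pulses occur in order of nonincreasing value. The deviation of a node does not decrease before it fires and does not increase afterwards.
3. An interval that contains $0$ and all deviations continues to do so.

*Proof.* Measure time $t\in[-\pi,\pi)$ from the firing of the cue, and represent the phase of node $i$ by the real number $t+\xi_i$. A pulse emitted at time $t$ has value $y=-t$, and its receiver has $-\theta_i=y-\xi_i$. This gives (2) and the order of the values.

By Assumption 2, a jump moves $\xi_i$ toward $y$ and preserves the sign of $t+\xi_i$. Induction over the pulses gives statement 3. The number $t+\xi_i$ therefore stays in $(-2\pi,2\pi)$. It starts negative, ends positive and increases between jumps, so it vanishes exactly once. Before that moment $y>\xi_i$, and after it $y<\xi_i$. ∎

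We denote the value of the pulse of node $i$ in round $n$ by $y_i(n)$, or simply $y_i$. The *synchronization rate* $\alpha$, measured per period, is the supremum of the numbers $\beta\ge0$ for which there is a constant $C$ with

$$\|\xi(n)\|\le Ce^{-\beta n}\|\xi(0)\|$$

for all $n$ and all sufficiently small $\xi(0)$. Upper bounds on $\alpha$ thus apply even arbitrarily close to synchrony.

**Remark 2.** Averaging (1) over a period gives the model of [3]:

$$2\pi\dot\xi_i=\mathbf 1_{\{i\in\mathcal P\}}\,q_g(-\xi_i)+\sum_{j\sim i}q(\xi_j-\xi_i). \tag{3}$$

For smooth responses, its local rate per period is the smallest eigenvalue of $q'(0)L+q_g'(0)\,\mathrm{diag}(\mathbf 1_{\mathcal P})$, where $L$ is the graph Laplacian.

## III. Synchronization Rate of Pulse-Coupled Oscillators

### A. When the response is differentiable at the firing point

**Theorem 1.** Suppose that $q'(0)=\kappa\in(0,1)$, and let $|\partial\mathcal P|$ be the number of links leaving $\mathcal P$. Then, for every $q_g$ allowed by Assumption 2,

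$$
\alpha\le\frac{\kappa\,|\partial\mathcal P|\,(1-\kappa)^{-\Delta-1}}{\sum_{i\notin\mathcal P}(1-\kappa)^{-h_i}}\le\kappa\,|\partial\mathcal P|\,(1-\kappa)^{R-\Delta-1}. \tag{4}
$$

*Proof.* Choose $0<a<\kappa<b<1$ so close to $\kappa$ that $r=a/((1-a)b)$ exceeds $1$. For small $M>0$ we have $a\le q(x)/x\le b$ whenever $0<|x|\le M$. Start every node at deviation $M$. By Lemma 1, all deviations and pulse values remain in $[0,M]$.

We first bound the jump $s$ that a neighbor $j$ causes at a node $i\notin\mathcal P$.

- If $y_j>y_i$, the pulse arrives before $i$ fires. The gap remaining after the jump is then at least $y_j-y_i$. Hence $s\ge a(s+y_j-y_i)$, that is, $s\ge rb(y_j-y_i)$.
- If $y_j\le y_i$, the gap before the jump is at most $y_i-y_j$. Hence $s\ge b(y_j-y_i)$.

In both cases $s\ge c(y_j-y_i)$ for every $c\in[b,rb]$.

Put $\mu_i=r^{h_i}$ and $c_{ij}=b\max\{\mu_i,\mu_j\}$. Then $c_{ij}/\mu_i\in[b,rb]$ on every link, so

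$$
\mu_i\big(\xi_i(n+1)-\xi_i(n)\big)\ge\sum_{j\sim i}c_{ij}(y_j-y_i)\ge-(L_cy)_i,\qquad i\notin\mathcal P. \tag{5}
$$

Here $L_c$ is the symmetric Laplacian with weights $c_{ij}$, with the rows and columns of $\mathcal P$ deleted. The last inequality uses $y_j\ge0$ for $j\in\mathcal P$.

Let $\lambda$ be the minimum of $\phi^TL_c\phi/\sum_{i\notin\mathcal P}\mu_i\phi_i^2$. Taking absolute values does not increase this quotient. There is therefore a nonzero minimizer $\phi\ge0$, and it satisfies $(L_c\phi)_i=\lambda\mu_i\phi_i$. Testing with the constant vector gives

$$\lambda\le rb\,|\partial\mathcal P|\Big/\sum_{i\notin\mathcal P}r^{h_i}.$$

After firing, a node $i\notin\mathcal P$ receives at most $\Delta$ pulses, all of nonnegative value. Thus $\xi_i(n+1)\ge(1-b)^\Delta y_i$. Multiply (5) by $\phi_i$ and sum. The quantity $S(n)=\sum_{i\notin\mathcal P}\mu_i\phi_i\xi_i(n)$ then satisfies

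$$S(n+1)-S(n)\ge-\lambda\sum_{i\notin\mathcal P}\mu_i\phi_iy_i\ge-\lambda(1-b)^{-\Delta}S(n+1).$$

Since $S(0)>0$ and $M$ is arbitrarily small, $\alpha\le\lambda(1-b)^{-\Delta}$. Letting $a,b\to\kappa$ gives $r\to1/(1-\kappa)$ and proves (4). ∎

The exponent in (4) cannot be improved.

**Theorem 2.** Consider the chain with nodes $0,1,\dots,R$ and $\mathcal P=\{0\}$. If $q_g=q$ and $q'(0)=\kappa\in(0,1)$, then

$$\kappa^3(1-\kappa)^{R+1}\le\alpha\le\kappa(1-\kappa)^{R-3}. \tag{6}$$

*Proof.* The upper bound is (4) with $\Delta=2$. For the lower bound, regard the cue as node $-1$. Put $r=1/(1-\kappa)$ and $x_{R+1}=0$, and for $0\le k\le R$ define

$$x_k=1+rx_{k+1},\qquad f_k=x_0+\dots+x_k,\qquad e_k=f_k-\kappa rx_{k+1}.$$

Also put $f_{-1}=0$ and $f_{R+1}=f_R$. Then

$$1\le e_k\le f_k\le f_R\le r^R/\kappa^2,\qquad (1-\kappa)e_k+\kappa f_{k+1}=f_k.$$

Let $V$ be the least nonnegative number such that $-Vf_k\le\xi_k\le Ve_k$ for all $k$ at the start of a round. It is comparable to $\|\xi\|$. Suppose that $V>0$, and divide all deviations by $V$. Each jump then equals $\xi\mapsto(1-\kappa)\xi+\kappa y$ up to an error that tends to $0$ with $V$. A round has a bounded number of jumps, so we suppress these errors in the next two paragraphs.

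We show by induction over the pulses that $\xi_k\le f_k$ throughout the round. The first pulse received by node $k$ has value at most $f_{k+1}$, so it leaves $\xi_k\le f_k$. The last one has value at most $y_{k-1}\le f_{k-1}$, by Lemma 1. It leaves $\xi_k\le f_k-\kappa x_k=e_k-\kappa$.

In the other direction, Lemma 1 gives $y_j\ge-f_j$ for all $j$. The first pulse received by node $k$ has value at least $y_{k-1}$, so it leaves $\xi_k\ge-f_k+\kappa x_k$. The second, if there is one, has value at least $-f_{k+1}$. In either case the final deviation is at least

$$-f_k+\kappa(1-\kappa)x_k-\kappa x_{k+1}=-f_k+\kappa(1-\kappa).$$

One round therefore multiplies $V$ by at most $1-\kappa(1-\kappa)/f_R+o(1)$. Hence $\alpha\ge\kappa(1-\kappa)/f_R$, which proves (6). ∎

**Remark 3.** The cause is visible for two nodes separated by a small gap $x$. The later node advances by $\kappa x$, after which the earlier one is delayed by only $\kappa(1-\kappa)x$. The difference $\kappa^2x$ is absent from (3). The theorems of [3] concern (3) and are not contradicted, but they do not describe (1) on chains with $\kappa R\gg1$. By (6), the steeper of two smooth responses is the slower one on every sufficiently long chain.

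### B. When the response has one-sided derivatives, or is odd and monotone

One might try to cancel the bias by giving the advance and delay branches different slopes. We now show that this cannot work on all networks.

A *layered network of type* $(m_-,m_+)$ has layers $0,\dots,R$, of which layer $0$ is the pinned set. Links join consecutive layers only. Each node has $m_-$ neighbors in the preceding layer and $m_+$ in the following one, when these layers exist. We use the chain, of type $(1,1)$, the doubled chain, of type $(2,2)$ with two nodes per layer, and the complete $m$-ary tree, of type $(1,m)$.

For $\sigma\in\{+1,-1\}$, call a state *$\sigma$-ordered* if every node of layer $k$ has deviation $\sigma u_k$, where $0\le u_0\le\dots\le u_R$.

**Lemma 2.** A $\sigma$-ordered state is again $\sigma$-ordered after one round. For $\sigma=+1$, the layers fire in the order $R,\dots,0$, followed by the cue. For $\sigma=-1$, the order is reversed.

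Moreover, let $I_k$ be the increase of $u_k$ and $O_k$ the decrease of $u_{k+1}$ caused in a round by the pulses between layers $k$ and $k+1$. Suppose that, for one sign $\sigma$ and some $r>1$, all sufficiently small $\sigma$-ordered states give $I_k\ge rO_k$ for every $k$. Then $1-e^{-\alpha}\le r^{-R}$.

*Proof.* Let $\sigma=+1$. Layer $R$ fires first. It advances layer $R-1$ to a value $y_{R-1}\le y_R$, which is the largest deviation among the layers that have not fired. Repeating this argument gives the stated order. Pulses between layers that fire simultaneously have no effect, so ties may be listed in this order too. Layer $k$ ends the round in $[y_{k-1},y_k]$, where $y_{-1}=0$, so the state remains ordered. For $\sigma=-1$ the same argument runs outward from the cue, and layer $k<R$ ends in $[y_{k+1},y_k]$.

Now put $S=\sum_kr^ku_k$. Local pulses change $S$ by $\sum_kr^k(I_k-rO_k)\ge0$. By Lemma 1, the cue lowers $S$ by at most $u_R(n)\le r^{-R}S(n)$. Hence $S(n+1)\ge(1-r^{-R})S(n)$. ∎

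**Theorem 3.** Let $m\ge2$.

1. Suppose that $q$ has right and left derivatives $a$ and $b$ at $0$. Then $\alpha\le2m^{-R/2}$ on the $m$-ary tree. Also, $1-e^{-\alpha}\le e^{-(a+b)R/4}$ on at least one of the chain and the doubled chain.
2. Suppose that $q$ is odd and nondecreasing near $0$. Then $\alpha\le2m^{-R}$ on the $m$-ary tree.

*Proof.* Consider statement 1. If $b=0$, then $u_R(n+1)\ge(1-o(1))u_R(n)$ for small $(+1)$-ordered states, so $\alpha=0$. If $a=0$, the same holds for $(-1)$-ordered states. Assume therefore that $a,b>0$, and put

$$A_j=(1-a)^{-j}-1,\qquad B_j=1-(1-b)^j.$$

Let $x=|y_{k+1}-y_k|$. Of the two layers, the later one is advanced until the gap is $x$, and the earlier one is then delayed starting from the gap $x$. A sequence of $j$ pulses thus produces a total advance $(A_j+o(1))x$ or a total delay $(B_j+o(1))x$. Lemma 2 applies with any $r>1$ smaller than

$$A_{m_+}/B_{m_-}\quad(\sigma=+1)\qquad\text{or}\qquad B_{m_+}/A_{m_-}\quad(\sigma=-1).$$

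On the tree, the product of these two ratios is $A_mB_m/(A_1B_1)\ge m$. One of them is at least $\sqrt m$, so $1-e^{-\alpha}\le m^{-R/2}$. The stated bound follows because $-\ln(1-t)\le2t$ for $0\le t\le2^{-1/2}$.

For the two chains, take $\sigma=-1$ on the simple one and $\sigma=+1$ on the doubled one. The product of the ratios is

$$\frac{B_1}{A_1}\cdot\frac{A_2}{B_2}=\frac{2-a}{(1-a)(2-b)}\ge\frac1{(1-a/2)(1-b/2)}\ge e^{(a+b)/2}.$$

One of them is therefore at least $e^{(a+b)/4}$.

For statement 2, take $\sigma=+1$. Each of the $m$ advancing pulses meets a gap of at least $x$. Hence $I_k\ge mq(x)=mO_k$, and Lemma 2 applies with $r=m$. ∎

## IV. Design of Phase Response Functions

To pull back a network that leads the cue, one delaying pulse should outweigh all advancing pulses at a node. To pull forward a network that lags, the opposite is needed. A node cannot tell which situation it is in. We meet the two requirements at alternating scales of the phase difference.

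Let $K=4\Delta$, so that $K\ge8$. Set $Q_K(0)=0$. For each integer $k$ and each $x\in[K^k/2,\,2K^{k+1}]$, set

$$
Q_K(x)=\tfrac14K^k\quad(k\text{ odd}),\qquad Q_K(-x)=-\tfrac14K^k\quad(k\text{ even}). \tag{7}
$$

On each half-line, join consecutive plateaus by straight segments. Their slope is $(K^2-1)/(2K(K-4))\le1$. Thus $Q_K$ is nondecreasing and 1-Lipschitz on $\mathbb R$. It satisfies $0<Q_K(x)/x\le1/2$ and $Q_K(-Kx)=-KQ_K(x)$.

When $p$ is an even power of $K$, (7) gives

$$
Q_K(x)\le-\frac p4\quad\text{for }x\le-\frac p2,\qquad Q_K(x)\le\frac p{4K}\quad\text{for }x\le2p. \tag{8}
$$

The reflected function $-Q_K(-x)$ satisfies (8) when $p$ is an odd power of $K$.

In the next theorem, the natural frequency of each node may differ from that of the cue by at most $\rho/(2\pi)$. Each pulse may also reach each receiver after an arbitrary delay in $[0,\nu]$. No pulse is in transit initially.

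**Theorem 4.** Let $Q_l=Q_K$ on $(-\pi,\pi)$ and $0<l\le1$. Suppose that $q_g(x)/x\ge\gamma>0$ for $0<|x|<\pi/2$. Put

$$R_*=R+1+\frac l{4\gamma},\qquad\tau=\Big\lceil\frac{8K^2R_*}l\Big\rceil,\qquad E=K^2R_*\max\Big\{\frac{16\rho}l,\,4\nu\Big\}.$$

If $\|\xi(0)\|+E<\pi/2$, then for all $n$,

$$\|\xi(n)\|\le K^{2-2\lfloor n/\tau\rfloor}\|\xi(0)\|+E. \tag{9}$$

In particular, when $\rho=\nu=0$, every initial state with $\|\xi(0)\|<\pi/2$ synchronizes, and

$$\alpha\ge\frac{l\ln(4\Delta)}{72\,\Delta^2R_*}. \tag{10}$$

*Proof.* We prove the upper bounds on $\xi_i$. The lower bounds follow by reflection, with odd powers of $K$ in place of even ones.

As long as all $|\xi_i|<\pi/2-\nu$, the argument of Lemma 1 shows that each node fires once per round and that its pulses arrive in the same round. They act by (2), with the value $y$ altered by at most $\nu$. Step 2 will show that this condition never fails. For comparisons we evaluate $F$ with $q=lQ_K$ on all of $\mathbb R$, so that $F$ is nondecreasing in both arguments.

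*Step 1: one round.* Call $p$ *usable* if it is an even power of $K$ and $p\ge\max\{16\rho/l,4\nu\}$. For a usable $p$, put

$$v=\frac{lp}4,\qquad d_i=h_i+\frac14+\frac l{4\gamma},\qquad b_i=H+pd_i,$$

where $H\ge0$. Suppose that $\xi_i\le b_i$ for all $i$ at the start of a round. We claim that $\xi_i\le b_i+v/2$ during the round and $\xi_i\le b_i-v/2$ at its end.

Assign a parent to each node: the cue if the node is pinned, and otherwise a neighbor closer to $\mathcal P$. Define a moving bound $\bar\xi_i$ as follows. It starts at $b_i$ and grows continuously at speed $\rho/(2\pi)$. It drops by $v$ when the parent's pulse arrives, and it rises by $v/K$ when any other pulse arrives.

Since $\rho\le v/4$ and $\Delta v/K=v/4$, we always have $b_i-v\le\bar\xi_i\le b_i+v/2$. We also have $\bar\xi_i\ge b_i$ before the parent's pulse and $\bar\xi_i\le b_i-v/2$ at the end of the round. It remains to check that every pulse preserves the inequalities $\xi_i\le\bar\xi_i$. Recall that $v\le p/4$ and $\nu\le p/4$.

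- For a neighbor other than the parent, $y-\bar\xi_i\le p+3v/2+\nu\le2p$. By (8), $F(\xi_i,y)\le F(\bar\xi_i,y)\le\bar\xi_i+v/K$.
- For a parent that is a node, $y-\bar\xi_i\le-p+v/2+\nu\le-p/2$. By (8), $F(\xi_i,y)\le\bar\xi_i-v$.
- For the cue, the new deviation is $(1-\lambda)\xi_i+\lambda y$, where $\lambda\in[\gamma,1)$ and $y\le\nu$. Since $\bar\xi_i-\nu\ge v/\gamma$, this is at most $\bar\xi_i-v$.

This proves the claim. After each round, $H$ can thus be replaced by $\max\{H-lp/8,0\}$.

*Step 2: invariance.* Let $M=\|\xi(0)\|$. If $E=0$, Lemma 1 gives $|\xi_i|\le M$ at all times, and we put $p_0=0$. Otherwise let $p_0$ be the least usable number, so that $p_0R_*\le E$. Step 1 with $H=M$ gives

$$\xi_i\le M+p_0(d_i+1/8)\le M+E-\nu<\pi/2-\nu.$$

Together with its reflection, this keeps the required condition valid at every event. It also proves (9) when $n<\tau$ or $M=0$.

*Step 3: descent through the scales.* Suppose that $p$ is usable and that all $\xi_i\le K^2pR_*$ at the start of a round. Apply Step 1 repeatedly, starting with $H=K^2pR_*$. Within $\tau$ rounds $H$ reaches $0$, and $\xi_i\le pR_*$ at the start of every round from then on.

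Let $\bar p$ be the even power of $K$ with $M/K^2\le\bar pR_*<M$. Apply the preceding statement successively to $p_j=\max\{K^{2-2j}\bar p,\,p_0\}$, $j\ge1$. For $n\ge j\tau$ we obtain $\xi_i(n)\le p_jR_*\le K^{2-2j}M+E$, which is (9).

Finally, when $E=0$, (9) gives $\alpha\ge2\ln K/\tau$. Since $\tau\le9K^2R_*/l$, (10) follows. ∎

**Remark 4.** Parents and hop distances appear only in the proof. All nodes use the same local response, whose shape depends only on the degree bound. The proof uses only scales with $pR_*<\pi/2$. If $R_*$ is known, one may therefore clip $Q_K$ at $\pm\pi/(8R_*)$, so that no local jump exceeds $\pi l/(8R_*)$.

**Remark 5.** Fix the gains and consider the binary tree with its root pinned. Theorem 4 gives a rate of order at least $1/\log N$. For smooth responses, even the averaged prediction in Remark 2 is at most $q_g'(0)/N$, as one sees by testing with the constant vector.

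## V. Optimality of the Design

### A. When the response is arbitrary

**Theorem 5.** Suppose that $q(x)/x\le l\le1$ for $0<|x|<\pi$. On any network, if every node starts at deviation $M\in(0,\pi/2)$, then

$$\|\xi(n)\|\ge M(1-nl\Delta/R).$$

*Proof.* We show by induction that $\xi_i(n)\ge b_i(n):=M(h_i-nl\Delta)/R$. This holds for $n=0$. It always holds at pinned nodes, because deviations remain nonnegative.

Let $i\notin\mathcal P$ and $\beta=b_i(n)-M/R$. Every pulse received by $i$ in round $n$ has value $y_j\ge\xi_j(n)\ge\beta$. It therefore leaves at least a fraction $1-l$ of $\xi_i-\beta$. Hence

$$\xi_i(n+1)\ge\beta+(1-l)^\Delta M/R\ge b_i(n+1).$$

A node with $h_i=R$ gives the result. ∎

Halving the error can thus require $R/(2l\Delta)$ rounds under any such response. With $\rho=\nu=0$, Theorem 4 needs at most $2\tau$ rounds. If $\gamma\ge l/R$, the halving time of the design is therefore within a factor $O(\Delta^3)$ of the best possible on each individual network.

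### B. When the response is monotone with bounded slope

Theorem 5 concerns only the initial transient, and it leaves a gap in $\Delta$. For monotone responses we can determine the worst-case rate itself.

Fix $q_g$, and let $\mathcal Q$ be the class of functions $Q_l$ allowed by Assumption 2 that are nondecreasing and 1-Lipschitz on some neighborhood of $0$. The gain $l$ then bounds the slope of $q$ near the firing point. Define

$$\alpha^*(l,\Delta,R)=\sup_{Q_l\in\mathcal Q}\ \inf_{\text{networks}}\ \alpha.$$

The infimum is over all networks and pinned sets with degree at most $\Delta$ and depth at most $R$. The response may be tuned to $l$, $\Delta$ and $R$.

**Theorem 6.** Let $\Delta\ge3$, $R\ge16\ln\Delta$ and $0<l\le1/(10\Delta)$. Suppose that $q_g(x)/x\ge l/R$ for $0<|x|<\pi/2$. Then

$$
\frac1{100}\,\frac{l\ln\Delta}{\Delta^2R}\le\alpha^*(l,\Delta,R)\le1350\,\frac{l\ln\Delta}{\Delta^2R}. \tag{11}
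$$

The response $Q_K$ achieves the lower bound. The upper bound holds for every $Q_l\in\mathcal Q$ on the complete $(\Delta-1)$-ary tree of depth $R$ with its root pinned.

*Proof.* With $\gamma=l/R$ we have $R_*\le5R/4+1\le1.31R$ on every network considered. The lower bound follows from (10).

For the upper bound, fix $Q_l\in\mathcal Q$ and consider the $m$-ary tree, where $m=\Delta-1$. We use only arbitrarily small initial states. In (2) we may therefore replace $q$ by a function that is nondecreasing and $l$-Lipschitz on all of $\mathbb R$. For $x\ge0$ and $\sigma=\pm1$, put

$$U_\sigma(x)=|q(\sigma x)|,\qquad D_\sigma(x)=|q(-\sigma x)|=U_{-\sigma}(x).$$

In a $\sigma$-ordered state, $U_\sigma$ is the pull of a child away from the cue, and $D_\sigma$ is the pull of the parent toward it. Both functions are continuous, nondecreasing and at most $lx$.

Put $\eta=0.6m>1$ and $\Lambda=16\eta^4$. Call $x$ *$\sigma$-open* if $D_\sigma(x)>\eta U_\sigma(x)$. No $x$ is open for both signs. We will show that every range of scales $[s/\Lambda,s]$ holds up one of the two signs for a time of order $m^2R/l$.

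*Step 1: a slow scale in every range.* We claim that for each $s>0$ there are a sign $\sigma$ and numbers $p\le s$ and $p'\in[s/\Lambda,\,p/4]$ such that $p'$ is not $\sigma$-open and

$$D_\sigma(x)\le\max\{\eta U_\sigma(x),\ 4lp/\eta^2\}\qquad(0\le x\le p). \tag{12}$$

Call $t$ *$\sigma$-slow* if $D_\sigma(x)\le lt/\eta^2$ for every $\sigma$-open $x\le t$. We first find a number $t\in[s/\eta^4,s]$ that is slow for one of the signs.

If $s$ is $(+)$-slow, take $t=s$. Otherwise there is a $(+)$-open $x_1\in(s/\eta^2,s]$. If $x_1$ is $(-)$-slow, take $t=x_1$. Otherwise there is a $(-)$-open $x_2\in(x_1/\eta^2,x_1]$, and we let $t$ be the infimum of the $(+)$-open points in $[x_2,x_1]$.

In this last case, continuity gives $D_+(t)\ge\eta U_+(t)$. Since $x_2$ is not $(+)$-open, continuity also shows that no point of $[x_2,t]$ is $(+)$-open. Every $(+)$-open $x\le t$ is thus smaller than $x_2$, and

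$$D_+(x)\le D_+(x_2)\le\frac{U_+(x_2)}\eta\le\frac{U_+(t)}\eta\le\frac{D_+(t)}{\eta^2}\le\frac{lt}{\eta^2}.$$

Hence $t$ is $(+)$-slow.

Now let $t$ be $\sigma$-slow. If one of $t/4$ and $t/16$ is not $\sigma$-open, take it as $p'$ and take $p=t$. Otherwise both are $\sigma$-open. Then $t/16$ is not $(-\sigma)$-open, and for $x\le t/4$,

$$D_{-\sigma}(x)\le U_\sigma(t/4)\le D_\sigma(t/4)\le lt/\eta^2.$$

The claim then holds for the sign $-\sigma$, with $p=t/4$ and $p'=t/16$.

*Step 2: comparison.* Consider a $\sigma$-ordered solution, and put $z_k(n)=\sigma y_k(n)\ge0$. Let $0=f_0\le f_1\le\dots\le f_R$ and $c\ge0$. Put $x_k=f_k-f_{k-1}$ and $x_{R+1}=0$. Suppose that $z_k(0)\ge f_k$ for all $k$, and that

$$D_\sigma(x_k)\le0.9\,\big(mU_\sigma(x_{k+1})+c\big),\qquad1\le k\le R. \tag{13}$$

We claim that $z_k(n)\ge f_k-cn$ for all $k$ and $n$. If the conclusion for $k=R$ is already known up to some round, then (13) is needed only for $k<R$ to obtain the claim up to that round.

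We use induction over the firings. The claim is trivial for $k=0$. By Lemma 2, between its firings in rounds $n$ and $n+1$, a node of layer $k\ge1$ receives one pulse from its parent and one from each child. These pulses belong to round $n$ or $n+1$.

Multiply all deviations by $\sigma$, and measure them from the level $f_k-c(n+1)$. The node starts at height at least $c$. The parent's pulse has value at least $-x_k$, and each child's pulse has value at least $x_{k+1}$.

A pulse of value $z$ acts by $u\mapsto u+\sigma q(\sigma(z-u))$. This map is nondecreasing in $u$ and $z$, so we may replace all these quantities by their lower bounds. The Lipschitz condition lets us write the map as $u\mapsto\sigma q(\sigma z)+\lambda u$, with $\lambda\in[1-l,1]$ depending on $u$ and $z$. Since $(1-l)^\Delta\ge0.9$, the height after all the pulses is at least

$$0.9c+0.9mU_\sigma(x_{k+1})-D_\sigma(x_k)\ge0.$$

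This completes the induction.

*Step 3: the time spent in one range.* Let $s,\sigma,p,p'$ be as in Step 1, and put $n_0=\lfloor m^2R/(50l)\rfloor$. We show that every $\sigma$-ordered solution satisfies

$$z_k(n)\ge sk\ \text{ for all }k\quad\Longrightarrow\quad z_k(n+n_0)\ge sk/\Lambda\ \text{ for all }k. \tag{14}$$

We may assume that $n=0$. Let $J=\lfloor R/2\rfloor$, and put $x_k=p$ for $1\le k\le R-J$. For $R-J\le k<R$, use continuity to choose $x_{k+1}\in[0,x_k]$ with $U_\sigma(x_{k+1})=\frac23U_\sigma(x_k)$. Let $f_k=x_1+\dots+x_k$ and $c=4lp/(0.9\eta^2)$.

For $k<R$ we have $\eta U_\sigma(x_k)\le0.9mU_\sigma(x_{k+1})$, so (12) implies (13). The assumption $R\ge16\ln\Delta$ gives $(3/2)^J\ge\eta^3$. Hence $\eta U_\sigma(x_R)\le lp/\eta^2$, and (13) holds for $k=R$ as well.

We have $f_k\le sk$, $f_R\ge pR/2$ and $cn_0\le pR/4$. Step 2 therefore gives

$$z_R(j)\ge pR/4\ge p'R\qquad(0\le j\le n_0).$$

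Apply Step 2 again, now with $f_k=p'k$ and $c=0$. Condition (13) holds for $k<R$ because $p'$ is not $\sigma$-open, and the conclusion for $k=R$ has just been proved. Thus $z_k(n_0)\ge p'k\ge sk/\Lambda$, which is (14).

*Step 4: iteration.* For small $s_0>0$, consider the two solutions that start with deviation $2\sigma s_0k$ in layer $k$. Both satisfy $z_k(0)\ge s_0k$. For $\sigma=+1$ this follows from Lemma 1. For $\sigma=-1$, a node receives one effective pulse before firing, and this removes at most a fraction $l$ of its deviation.

Step 1 assigns a sign to each of the numbers $s_0\Lambda^{-i}$, $i\ge0$. Among the first $2j$ of them, at least $j$ have the same sign. Follow the solution of that sign through these $2j$ ranges. In a range of its own sign, apply (14). In any other range, weaken the bound $sk$ to $sk/\Lambda$ without advancing time.

At some round $n\ge jn_0$ we obtain $z_R(n)\ge s_0\Lambda^{-2j}R$. By Lemma 1,

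$$\|\xi(jn_0)\|\ge\tfrac12\Lambda^{-2j}\|\xi(0)\|.$$

For every $j$ this holds for one of the two solutions, so $\alpha\le2\ln\Lambda/n_0$. Finally, $\Lambda=(1.2m)^4\le\Delta^5$, $n_0\ge m^2R/(60l)$ and $m\ge2\Delta/3$. These estimates give the upper bound in (11). ∎

## VI. Numerical Illustration

We evaluate the proved bounds for the family used in [3],

$$Q(x)=\frac{\tanh(x/\varepsilon)}{\tanh(\pi/\varepsilon)}-\frac x\pi.$$

No simulation is involved. We take $l=g=0.01$, as in [3], and use the same $\varepsilon$ for both responses. The network is the chain of depth $R=100$, for which the averaged model predicts the rate $4\kappa\sin^2(\pi/(4R+6))$.

**Table I.** Rate per period on a chain of depth 100.

| $\varepsilon$ | $\kappa$ | Averaged model | Lower bound in (6) | Upper bound in (6) |
|---|---|---|---|---|
| 0.4 | 0.0218 | $5.2\times10^{-6}$ | $1.1\times10^{-6}$ | $2.6\times10^{-3}$ |
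| 0.2 | 0.0468 | $1.1\times10^{-5}$ | $8.0\times10^{-7}$ | $4.5\times10^{-4}$ |
| 0.1 | 0.0968 | $2.3\times10^{-5}$ | $3.0\times10^{-8}$ | $5.0\times10^{-6}$ |
| 0.05 | 0.1968 | $4.7\times10^{-5}$ | $1.8\times10^{-12}$ | $1.2\times10^{-10}$ |

According to the averaged model, lowering $\varepsilon$ from $0.4$ to $0.05$ raises the rate ninefold. The true rate falls by a factor of more than $9000$.

For comparison, take $Q_8$ with $l=0.19$, whose maximal slope is below the slope in the last row. With a cue gain $\gamma=0.05$, the estimate $\alpha\ge2\ln K/\tau$ from Theorem 4 gives $\alpha\ge1.5\times10^{-5}$. By Theorem 1, no choice of the cue response allowed by Assumption 2 can lift the last row above $1.2\times10^{-10}$.

## VII. Conclusions

The order in which pulses are emitted can control the rate at which a multi-hop network follows a global cue. For smooth responses it imposes a factor exponentially small in the depth, which the averaged model does not detect. Among monotone responses of bounded slope, and in the parameter range of Theorem 6, the best worst-case rate is of order $l\ln\Delta/(\Delta^2R)$. A self-similar response attains this order without memory or node identities, and it tolerates small frequency errors and delays. On deep networks, an order-optimal response in this class can be neither odd nor differentiable from both sides at the firing point.

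The constants have not been optimized. Initial phases farther than a quarter cycle from the cue are not treated. For responses that are not monotone near the firing point, Theorem 5 limits the halving time, but the optimal asymptotic rate remains open.
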